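\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}

\title{Testing for equivariance under non-linear actions:\\ consistency at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christie and Aston showed that equivariance of a regression function can be tested consistently when the action on the response is linear and the noise is invariant with an exactly known tail probability. We remove these conditions and find the rate. For an $s$-H\"older function ($s\le1$), a $d$-dimensional design, and any semi-group whose action on the response has smoothness $r\in[1,2]$, we give a test that is valid at every sample size and detects asymmetry of order
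\[
n^{-2s/(4s+d)}+\bigl(n^{s}(\log n)^{s+d}\bigr)^{-r/(2s+d)} .
\]
For finite groups we prove a matching lower bound over actions of this smoothness, logarithm included. Non-linearity therefore costs nothing in the worst case if and only if $r\ge 1+d/(4s+d)$. A variant of the test is valid and consistent for every continuous action.
\end{abstract}

\section{Introduction}

A symmetry of a regression problem has two parts: a rule for transforming the covariate, and a rule for transforming the response. The second rule is often linear, as when a velocity turns with the frame of reference. It usually stops being linear once the response is recorded on a non-linear scale. If a sensor distorts the velocity, then a rotation acts on the readings by undoing the distortion, rotating, and distorting again.

Christie and Aston \cite{CA22} proposed the asymmetric variation test for deciding whether a regression function has a given symmetry. Their main result, Proposition 1 of that paper, states that its $p$-value tends to zero under a fixed alternative. The result needs a linear action on the response, and invariant noise with a radially decreasing density. It also needs the exact value of a tail probability of the noise, and it gives no rate. They list non-linear actions and non-invariant noise as the two extensions to be made.

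This paper makes both extensions and determines how small an asymmetry can be detected. The obstacle is that a non-linear map does not commute with expectation, so a transformed response is a biased measurement of the transformed regression function. We show how much of this bias can be removed. Above an explicit smoothness threshold for the action, the rate is the same as for a linear action. Below it, there are actions for which every test is polynomially slower.

\section{Background and our contributions}

We observe $Y_i=f(X_i)+\epsilon_i\in\RR^q$ for $i\le n$. The $X_i$ are i.i.d.\ with unknown law $\mu$ on a separable metric space $(\cX,d_\cX)$. The $\epsilon_i$ are i.i.d.\ with unknown law, and independent of the $X_i$. A semi-group $G$ acts measurably on $\cX$ by $g\cdot x$ and on $\RR^q$ by $g\star y$. As in \cite{CA22}, $f$ is \textbf{equivariant} if, for each $g\in G$, $f(g\cdot X)=g\star f(X)$ almost surely. The user chooses a law $\mu_g$ on $G$, and we measure \textbf{asymmetry} by
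\[
\delta(f)^2=\EE\,|g\star f(X)-f(g\cdot X)|^2,\qquad (g,X)\sim\mu_g\otimes\mu .
\]
Equivariant functions have $\delta(f)=0$.

Later work on symmetry testing has taken two directions. Christie and Aston \cite{CA23} use tests of invariance, where $\star$ is trivial, to estimate the largest symmetry of $f$. Chiu and Bloem-Reddy \cite{CB} and Chiu, Sharp and Bloem-Reddy \cite{CSB} test equivariance of the whole conditional law of $Y$ given $X$. The latter paper gives finite sample level and power guarantees under exact conditional randomisation. That null hypothesis differs from ours: when $\star$ is non-linear or the noise is not invariant, it can fail although $f$ is equivariant. We know of no earlier separation rate for equivariance of $f$ under a non-linear action.

Our methods draw on minimax testing and functional estimation. The rate $n^{-2s/(4s+d)}$ is Ingster's rate for signal detection \cite{IS}. When $d>4s$ we reach it through close pairs of design points, a device from variance estimation \cite{RLTV,SGWH}. Estimating a trigonometric approximation to a rough function, and proving lower bounds by matching moments, are ideas of Lepski, Nemirovski and Spokoiny \cite{LNS}; see also \cite{CL,HJM}. Smoothness thresholds are known in the estimation of functionals \cite{Nem}. The closest precedent for our slow regime is due to Juditsky and Nemirovski \cite{JN}, who showed that testing positivity of a signal is nearly as hard as estimating it.

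Our results concern the rate
\begin{equation}\label{eq:rate}
\rho_n=n^{-2s/(4s+d)}+\bigl(n^{s}(\log n)^{s+d}\bigr)^{-r/(2s+d)} .
\end{equation}
\begin{itemize}
\item We construct (in Section \ref{sec:test}) the \textit{debiased variation test}. Its $p$-value is valid for every $n$ and every design. On regular designs it detects, uniformly, all $f$ with $\delta(f)\ge C\rho_n$ (Theorem \ref{thm:upper}). It needs only an upper bound on the fourth moment of the centred noise.
\item We prove (in Section \ref{ssec:opt}) that $\rho_n$ cannot be improved. Every non-trivial orthogonal representation of a finite subgroup of $O(d)$ is conjugate to an action of smoothness $r$ for which no test does better (Theorem \ref{thm:lower}).
\item We give (in Section \ref{sec:variant}) an elementary \textit{confidence set variant} that needs no regularity of the design and only continuity of the action. It is valid and consistent under hypotheses weaker than those used in \cite{CA22} (Proposition \ref{prop:univ}).
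\end{itemize}

\section{Debiased Variation Test}\label{sec:test}

Fix known numbers $d>0$, $s\in(0,1]$, $r\in[1,2]$ and $\Lambda\ge1$. We use four assumptions.
\begin{itemize}
\item[(A1)] For $x$ in the support of $\mu$ and $0<u\le1$, we have $\Lambda^{-1}u^d\le\mu(B(x,u))\le\Lambda u^d$. The law of $g\cdot X$ is at most $\Lambda\mu$.
\item[(A2)] $|f(x)|\le\Lambda$ and $|f(x)-f(x')|\le\Lambda d_\cX(x,x')^s$ for all $x,x'$.
\item[(A3)] $\EE\epsilon_1=0$ and $\EE|\epsilon_1|^4\le\Lambda^4$.
\item[(A4)] For $\mu_g$-almost every $g$, the map $y\mapsto g\star y$ is $\Lambda$-Lipschitz and $|g\star0|\le\Lambda$. If $r>1$, it is differentiable and its derivative is $(r-1)$-H\"older with constant $\Lambda$.
\end{itemize}
None of these bounds has to be tight. The design need not be invariant, the action on $\cX$ need not be continuous, and $G$ need not be compact.

\subsection{Methodology}

Take five disjoint sets of indices $\cD_1,\dots,\cD_5$, called folds, each of size $m=\lfloor n/5\rfloor$. Draw independent $g_i\sim\mu_g$ for $i\in\cD_1$. For a small constant $\gamma\in(0,1]$, set
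\begin{gather*}
h=m^{-2/(4s+d)},\qquad k=\Bigl\lceil\frac{mh^d}{4\Lambda}\Bigr\rceil,\qquad
t=\Bigl(\frac{\log m}{m}\Bigr)^{1/(2s+d)},\qquad a=t^s,\qquad \bar a=13\sqrt q\,\Lambda^2a,\\
K=\lfloor\gamma\log m\rfloor,\qquad N=\frac{mt^d}{2\Lambda}=\frac{\log m}{2\Lambda a^2},\\
\rho=h^s+\Bigl(\frac a{\log m}\Bigr)^r,\qquad b=\frac{\min(4s,d)}{2(4s+d)},\qquad v=m^b\rho^2 .
\end{gather*}
Then $\rho\asymp\rho_n$. We estimate an average of $|\Delta_i|^2$, where $\Delta_i=g_i\star f(X_i)-f(g_i\cdot X_i)$.

\textbf{Matching.} Let $I$ consist of those $i\in\cD_1$ for which $B(X_i,h)$ holds at least $k$ covariates from $\cD_1$ (counting $X_i$), and $B(g_i\cdot X_i,h)$ holds at least $k$ from $\cD_2$. Take the first $k$ of these in each ball, in order of index, and call their mean responses $\bar Y_i$ and $\bar Y_i'$. We record the possible overlaps by
\begin{align*}
\kappa_i&=\#\{j\in\cD_1: d_\cX(X_i,X_j)\le2h\ \text{ or }\ d_\cX(g_i\cdot X_i,g_j\cdot X_j)\le2h\},\\
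\kappa_i'&=\#\{j\in I:d_\cX(X_i,X_j)\le2t\},\qquad \omega_i=\kappa_i/k+v\kappa_i' .
\end{align*}
Repeat the matching with each $g_i\cdot X_i$ replaced by $X_i$. This gives a set $I^0$, counts $\kappa_i^0$, and differences $W_i$ between the two mean responses. We estimate $\Gamma=\mathrm{Cov}(\epsilon_1)/k$ by
\[
\hat\Gamma=\frac1{2|I^0|}\sum_{i\in I^0}W_iW_i^\top .
\]
The remaining steps require the following observable condition:
\begin{equation}\label{eq:count}
\#\{l\in\cD_c:d_\cX(X_l,X_i)\le 2^{-j/s}t\}\ge 2^{-jd/s}N
\quad\text{for all } i\in\cD_1,\ 0\le j\le2K,\ c\in\{3,4,5\}.
\end{equation}

\textbf{Linearising the action.} Divide the observations of $\cD_3$ in $B(X_i,t)$, in order of index and as evenly as possible, into $\lceil16\log m\rceil$ groups. Let $\tilde f_i$ be the coordinatewise median of the group means \cite{NY}. Let $A_i$ be the derivative of $y\mapsto g_i\star y$ at $\tilde f_i$ if $r>1$, and let $A_i=0$ if $r=1$. The remainder is the known function
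\[
R_i(y)=g_i\star(\tilde f_i+y)-g_i\star\tilde f_i-A_iy ,
\]
and we need its value at the unknown point $f(X_i)-\tilde f_i$.

Fix a smooth $\chi:\RR^q\to[0,1]$ with $\chi(u)=1$ for $|u|\le1$ and $\chi(u)=0$ for $|u|\ge2$. Extend $\Psi_i(u)=\bar a^{-r}R_i(\bar au)\chi(u)$ periodically from $[-\pi,\pi]^q$. Let $\mathcal J_K$ be an even, non-negative trigonometric polynomial on this cube, with integral one, frequencies $|\nu|\le K$, and $\int|y|^2\mathcal J_K(y)\,dy\le C_qK^{-2}$. A product of Jackson kernels has these properties \cite[Chapter 7]{DL}. Write
\[
(\Psi_i*\mathcal J_K)(u)=\sum_{\nu\in\mathbb Z^q,\ |\nu|\le K}c_{i\nu}\,e^{\ii\langle\nu,u\rangle}.
\]

\textbf{Estimating the remainder.} Fix $i$ and $\nu$. For $0\le j\le2K$, let $S_j=\{l\in\cD_4:d_\cX(X_l,X_i)\le2^{-j/s}t\}$. Put $\xi_l=\langle\nu,Y_l-\tilde f_i\rangle/\bar a$, and define polynomials in a complex variable $z$ by
\begin{equation}\label{eq:Phi}
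w_l(z)=\frac{\one_{S_0}(l)}{|S_0|}+\sum_{j=1}^{2K}z^j\Bigl(\frac{\one_{S_j}(l)}{|S_j|}-\frac{\one_{S_{j-1}}(l)}{|S_{j-1}|}\Bigr),
\qquad \Phi(z)=\prod_{l\in S_0}\bigl(1+\ii w_l(z)\xi_l\bigr).
\end{equation}
The value $\Phi(0)$ uses the largest ball and is too biased. The value $\Phi(1)$ uses the smallest ball and is too noisy. In the spirit of Richardson extrapolation, we pass from one to the other by a truncated Taylor series. Let $\hat E_{i\nu}$ be the sum of the coefficients of $z^0,\dots,z^{33K}$ in $\Phi$, and set
\[
\hat R_i^{(1)}=\bar a^r\,\mathrm{Re}\sum_{|\nu|\le K}c_{i\nu}\hat E_{i\nu}.
\]
Compute $\hat R_i^{(2)}$ in the same way from $\cD_5$.

\textbf{The statistic.} For $c=1,2$, let $Z_i^{(c)}=g_i\star\tilde f_i+A_i(\bar Y_i-\tilde f_i)+\hat R_i^{(c)}-\bar Y_i'$. Define
\begin{align}
T&=\frac1{|I|}\sum_{i\in I}\Bigl(\langle Z_i^{(1)},Z_i^{(2)}\rangle-\mathrm{tr}\bigl((A_i^\top A_i+\Id)\hat\Gamma\bigr)\Bigr),\label{eq:T}\\
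\hat V&=\rho^4+\frac1{|I|^2}\sum_{i\in I}\Bigl(v\omega_i+\frac{\kappa_i}{k^2}\Bigr)+\frac1{|I^0|^2}\sum_{i\in I^0}\frac{\kappa_i^0}{k^2}.\label{eq:V}
\end{align}
Algorithm \ref{algo} turns these into a $p$-value.

\begin{algorithm}[h]
\caption{Debiased Variation Test}\label{algo}
\begin{algorithmic}[1]
\State Form the folds, sample the $g_i$, and find $I$ and $I^0$
\If{$m<m_0$, or $I$ or $I^0$ is empty, or \eqref{eq:count} fails}
\State \Return $p_{val}=1$ \Comment{the test abstains}
\EndIf
\State Compute $\hat\Gamma$, and compute $\tilde f_i$, $A_i$, $\hat R_i^{(1)}$, $\hat R_i^{(2)}$ for $i\in I$
\State Compute $T$ and $\hat V$ from \eqref{eq:T} and \eqref{eq:V}
\State \Return $p_{val}=\min\{1,\ 1/m+C_*\hat V/T^2\}$ \Comment{equal to $1$ if $T=0$}
\end{algorithmic}
\end{algorithm}

\subsection{Choices of the constants and of $g$}

The constants $\gamma$, $m_0$ and $C_*$ are fixed, in that order, in Appendix \ref{app:upper}. They depend only on $(d,s,q,r,\Lambda)$.

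The law $\mu_g$ determines which asymmetries are seen. Suppose that it gives positive mass to each member of a set that generates $G$ as a semi-group, following the advice in \cite{CA22}. Under (A1), each generator maps $\mu$ to a law that is absolutely continuous with respect to $\mu$. The almost sure identities for the generators can then be composed, so $\delta(f)=0$ if and only if $f$ is equivariant.

\subsection{Consistency of this test and its rate}

\begin{thm}\label{thm:upper}
Assume (A2)--(A4).
\begin{enumerate}
\item[(i)] If $\delta(f)=0$, then $\PP(p_{val}\le\alpha)\le\alpha$ for every $n$, every $\alpha\in(0,1)$ and every design $\mu$.
\item[(ii)] Let $\alpha,\beta\in(0,1)$. There are $C$ and $n_0$, depending only on $(d,s,q,r,\Lambda,\alpha,\beta)$, such that $\PP(p_{val}\le\alpha)\ge1-\beta$ whenever (A1) holds, $n\ge n_0$ and $\delta(f)\ge C\rho_n$.
\end{enumerate}
\end{thm}

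The proof is in Appendix \ref{app:upper}. In particular, $p_{val}\to0$ in probability along any sequence of models satisfying (A1)--(A4) with $\delta(f)/\rho_n\to\infty$. The first term in \eqref{eq:rate} dominates exactly when
\[
r\ \ge\ r_*=1+\frac d{4s+d}.
\]
Since $r_*<2$, uniformly bounded linear actions, and all other actions satisfying (A4) with $r=2$, are tested at the rate $n^{-2s/(4s+d)}$ in every dimension.

\subsection{Optimality of this rate}\label{ssec:opt}

In this subsection $\cX$ is the closed unit ball of $\RR^d$, and the noise is known to be $N(0,\Id)$. Call a pair $(\mu,f)$ \textbf{admissible} if it satisfies (A1) and (A2). A test has \textbf{level} $\alpha$ if it rejects with probability at most $\alpha$ at every admissible pair with $f$ equivariant.

\begin{thm}\label{thm:lower}
Let $G$ be a finite subgroup of $O(d)$, and let $g\mapsto O_g\in O(q)$ be a representation. Suppose that $\mu_g$ gives positive mass to some $g_0$ with $O_{g_0}\ne\Id$. For each $s\in(0,1]$ and $r\in[1,2]$ there are a constant $\Lambda$ and a homeomorphism $H$ of $\RR^q$ such that (A3) holds, the action
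\[
g\star y=H^{-1}(O_gH(y))
\]
satisfies (A4), and the following is true. For each $\beta>0$ there is $c>0$ such that, for all large $n$, every test of level $\alpha$ has power at most $\alpha+\beta$ at some admissible pair with $\delta(f)\ge c\rho_n$.

If $q\ge2$, this remains true when $\mu$ is known to be uniform. For the linear action $O_g$ and uniform $\mu$, it holds for all $q\ge 1$ with $n^{-2s/(4s+d)}$ in place of $\rho_n$.
\end{thm}

The proof is in Appendix \ref{app:lower}. The action does not depend on $n$, so $\rho_n$ is the minimax separation rate of one fixed testing problem. As an example, take Lipschitz functions of two variables. The threshold is $r_*=4/3$. The rate is $n^{-1/3}$ for $r\ge4/3$, and $(n\log^3n)^{-r/4}$ for $1\le r<4/3$.

The map $H$ is rough at many scales, but a single kink already produces the slow exponent.

\begin{prop}\label{prop:kink}
Let $q=1$, let $\mu$ be uniform, and let $G=\{\pm\Id\}$ with $\mu_g$ the point mass at $-\Id$. Let $-\Id$ act on $\RR$ by $y\mapsto-2y$ for $y\ge0$ and $y\mapsto-y/2$ for $y<0$. For $\Lambda$ large enough and some $c>0$, every test of level $\alpha$ has power at most $\alpha+o(1)$ at some admissible $f$ with
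\[
\delta(f)\ge c\,(\log n/n)^{s/(2s+d)}(\log n)^{-5/2}.
\]
\end{prop}

With Theorem \ref{thm:upper} for $r=1$, this shows that the rate for this action is the estimation rate $n^{-s/(2s+d)}$, up to logarithms.

\section{Confidence Set Variant}\label{sec:variant}

Theorem \ref{thm:upper} uses a regular design and a fourth moment, neither of which is assumed in \cite{CA22}. For consistency alone they can be dropped. We build confidence sets $\mathcal C(x)$ for $f(x)$ from nearest neighbours, and reject if $g_i\star\mathcal C(X_i)$ and $\mathcal C(g_i\cdot X_i)$ are disjoint for some $i\le\lceil n^{1/4}\rceil$.

\begin{prop}\label{prop:univ}
Let $\mu$ have dense support, and let each map $y\mapsto g\star y$ be continuous. Suppose that $|f(x)-f(x')|\le V(x,x')$ for a known measurable $V$ with $V(x,x')\to0$ as $x'\to x$. Suppose that one of the following is known:
\begin{enumerate}
\item[(a)] $\EE\epsilon_1=0$ and $\EE|\epsilon_1|^2\le\sigma^2$ for a given $\sigma$;
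\item[(b)] each coordinate of $\epsilon_1$ has $0$ as its unique median.
\end{enumerate}
For each $\alpha\in(0,1)$, the sets $\mathcal C(x)$ can be chosen so that the rejection probability is at most $\alpha$ for every $n$ if $\delta(f)=0$, and tends to $1$ if $\delta(f)>0$.
\end{prop}

The sets and the proof are in Appendix \ref{app:univ}. A density that decreases in $|y|$ is symmetric and positive near the origin, so it satisfies (b). The conditions $V\to0$ and $\delta(f)>0$ are both used in the proof in \cite{CA22}. Hence linearity, invariance of the noise and knowledge of its tails can all be removed from the setting of that result.

\section{Conclusion}

\textbf{The cost of non-linearity.} For smooth actions, a local linear expansion removes enough bias to leave only the usual cost of detection. For rough actions, the values of $f$ cannot be resolved, even on average, below the scale $(n^s(\log n)^{s+d})^{-1/(2s+d)}$. An action of smoothness $r$ can hide a discrepancy as large as the $r$th power of that scale.

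\textbf{Reversing the hypotheses.} Christie and Aston also ask for a test whose null hypothesis is that the asymmetry exceeds a threshold. With asymmetry measured by $\delta$, Theorem \ref{thm:upper} provides one for $n\ge n_0$. Rejecting $\delta(f)\ge C\rho_n$ when $p_{val}>\alpha$ has level $\beta$, and has power at least $1-\alpha$ at every equivariant $f$. By Theorem \ref{thm:lower}, the order of this threshold cannot be lowered in general.

\textbf{Limitations.} Our guarantees are for new tests, and say nothing further about the algorithm of \cite{CA22}. The test needs $d$, $s$, $r$ and $\Lambda$. Its constants have not been tuned, and we report no experiments. Optimality is in the worst case over actions of a given smoothness, and a particular action may be easier. For $q=1$, the exact logarithm in the lower bound uses admissible designs that vary with $n$.

\textbf{Future work.} We have not proved lower bounds for groups of positive dimension, where pooling along orbits may reduce the second term of \eqref{eq:rate}. Smoothness $s>1$, adaptation and covariate dependent noise are also not treated here.

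\appendix

\section{Appendix: Proof of Validity and Consistency for the Debiased Variation Test}\label{app:upper}

We prove four lemmas and then Theorem \ref{thm:upper}. The letters $c,C$ denote positive constants depending only on $(d,s,q,r,\Lambda)$. Constants in exponents of the form $e^{CK}$ do not depend on $\gamma$. We have $N\ge m^{2s/(2s+d)}/(2\Lambda)$ and $e^K\le m^\gamma$. By taking $\gamma$ small and then $m_0$ large, we may therefore assume that $K\ge1$, that $h,t\le1/2$, and that $e^{CK}\le\sqrt N$ for each of the finitely many such constants $C$ below.

\begin{Lem}\label{lem:extrap}
Let $S_0\supseteq\dots\supseteq S_{2K}$ be finite sets with $|S_j|\ge2^{-jd/s}N$, and let $\theta\in[-K,K]$. Let $\xi_l$, $l\in S_0$, be independent real variables with $\mathrm{Var}\,\xi_l\le K^2/a^2$, and with $|\EE\xi_l-\theta|\le2^{-j}K$ for $l\in S_j$. Let $\hat E$ be the sum of the coefficients of $z^0,\dots,z^{33K}$ in the polynomial $\Phi$ of \eqref{eq:Phi}. Then
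\[
|\EE\hat E-e^{\ii\theta}|\le4e^{-K},\qquad \EE|\hat E|^2\le e^{C_1K},
\]
where $C_1$ depends only on $(d,s,\Lambda)$.
\end{Lem}

\begin{proof}
Write $\bar\xi_l=\EE\xi_l$, so that $|\bar\xi_l|\le2K$ and $\EE\xi_l^2\le5K^2/a^2$. Let $\theta_j$ be the average of $\bar\xi_l$ over $S_j$. Then $|\theta_j-\theta|\le2^{-j}K$, and for $|z|\le3/2$,
\begin{equation}\label{eq:lin}
\Bigl|\sum_lw_l(z)\bar\xi_l\Bigr|=\Bigl|\theta_0+\sum_{j=1}^{2K}z^j(\theta_j-\theta_{j-1})\Bigr|\le2K+3K\sum_{j\ge1}(3/4)^j=11K .
\end{equation}
The vector $\one_{S_j}/|S_j|$ has Euclidean norm $|S_j|^{-1/2}$, so
\begin{equation}\label{eq:quad}
\Bigl(\sum_l|w_l(z)|^2\Bigr)^{1/2}\le2N^{-1/2}\sum_{j=0}^{2K}\bigl(2^{d/(2s)}|z|\bigr)^j .
\end{equation}
We bound the mean of $\Phi$ on a large circle and its second moment on a small one.

For $|z|\le3/2$, \eqref{eq:quad} gives $\sum_l|w_l(z)|^2\bar\xi_l^2\le e^{CK}/N\le e^{-K}$. By independence, $\EE\Phi(z)=\prod_l(1+\ii w_l(z)\bar\xi_l)$. The inequality $|1+y|^2\le\exp(2\,\mathrm{Re}\,y+|y|^2)$ and \eqref{eq:lin} show that $|\EE\Phi(z)|\le e^{12K}$ on this disc. Cauchy's estimate for the coefficients then gives
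\[
|\EE\hat E-\EE\Phi(1)|\le e^{12K}\sum_{p>33K}(2/3)^p\le2e^{-K}.
\]
The numbers $y_l=w_l(1)\bar\xi_l$ are real, with $\sum y_l=\theta_{2K}$ and $\sum y_l^2\le e^{-K}$. Since $|(1+\ii y_l)e^{-\ii y_l}-1|\le y_l^2/2$,
\[
|\EE\Phi(1)-e^{\ii\theta_{2K}}|\le\exp\Bigl(\sum_l y_l^2/2\Bigr)-1\le e^{-K}.
\]
Also $|\theta_{2K}-\theta|\le4^{-K}K\le e^{-K}$. These three bounds prove the first claim.

Now let $|z|=z_0:=2^{-1-d/(2s)}$. By \eqref{eq:quad}, $\sum_l|w_l(z)|^2\le16/N$, and so
\[
\sum_l|w_l(z)|^2\,\EE\xi_l^2\le\frac{80K^2}{Na^2}=\frac{160\Lambda K^2}{\log m}\le160\Lambda K .
\]
Using independence, $1+x\le e^x$ and \eqref{eq:lin},
\[
\EE|\Phi(z)|^2=\prod_l\Bigl(1+2\,\mathrm{Re}\bigl(\ii w_l(z)\bar\xi_l\bigr)+|w_l(z)|^2\EE\xi_l^2\Bigr)\le e^{(22+160\Lambda)K}.
\]
By Cauchy's formula on this circle and Minkowski's inequality, the coefficient of $z^p$ has $L^2$ norm at most $z_0^{-p}e^{(11+80\Lambda)K}$. Summing over $p\le33K$ proves the second claim.
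\end{proof}

Let $\cG$ be the $\sigma$-field generated by all covariates, all $g_i$, and the responses in $\cD_3$. Let $\cE\in\cG$ be the event that the test does not abstain and that $|\tilde f_i-f(X_i)|\le\bar a$ for all $i\in I$. Write $\EE_\cG$ for conditional expectation given $\cG$. The next two lemmas assume only (A2)--(A4).

\begin{Lem}\label{lem:rem}
The probability that the test does not abstain and $\cE$ fails is at most $1/m$. On $\cE$, for $i\in I$ and $c=1,2$,
\[
\bigl|\EE_\cG\hat R_i^{(c)}-R_i(f(X_i)-\tilde f_i)\bigr|\le C\rho,\qquad \EE_\cG|\hat R_i^{(c)}|^2\le v .
\]
\end{Lem}

\begin{proof}
Condition on covariates and $g_i$ for which the test does not abstain. For $m_0$ large, each group used for $\tilde f_i$ has at least $1/(36\Lambda a^2)$ members. Its mean has bias at most $\Lambda a$. By Chebyshev's inequality, it lies within $13\Lambda^2a$ of $f(X_i)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the group means do so, except with probability $\exp(-\lceil16\log m\rceil/8)\le m^{-2}$. In that case $|\tilde f_i-f(X_i)|\le\bar a$. A union bound proves the first statement.

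The function $u\mapsto\bar a^{-r}R_i(\bar au)$ vanishes at $0$. If $r=1$, it is $\Lambda$-Lipschitz. If $r>1$, its derivative vanishes at $0$ and is $(r-1)$-H\"older with constant $\Lambda$. In both cases $|\Psi_i|\le C$ and
\[
|\Psi_i(u+y)+\Psi_i(u-y)-2\Psi_i(u)|\le C|y|^r .
\]
The properties of $\mathcal J_K$ and Jensen's inequality give $\sup|\Psi_i*\mathcal J_K-\Psi_i|\le CK^{-r}$ and $|c_{i\nu}|\le C$.

On $\cE$, the point $u=(f(X_i)-\tilde f_i)/\bar a$ has $|u|\le1$, so $R_i(f(X_i)-\tilde f_i)=\bar a^r\Psi_i(u)$. By (A2), (A3), \eqref{eq:count} and $\bar a\ge\Lambda a$, Lemma \ref{lem:extrap} applies conditionally on $\cG$, with $\theta=\langle\nu,u\rangle$. There are at most $CK^q$ frequencies. The bias is therefore at most
\[
Ca^r(K^{-r}+K^qe^{-K})\le C\rho .
\]
The second moment is at most $Ca^{2r}K^{2q}e^{C_1K}\le C\rho^2(\log m)^{2r+2q}m^{C_1\gamma}$. This is at most $v$ if $C_1\gamma\le b/2$ and $m_0$ is large.
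\end{proof}

\begin{Lem}\label{lem:mse}
Let $\bar\delta^2=|I|^{-1}\sum_{i\in I}|\Delta_i|^2$. There is a constant $C_*$ such that, on $\cE$,
\[
\EE_\cG(T-\bar\delta^2)^2\le C_*\Bigl(\hat V+\rho^2\bar\delta^2+\frac1{|I|^2}\sum_{i\in I}\omega_i|\Delta_i|^2\Bigr).
\]
\end{Lem}

\begin{proof}
All statements are conditional on $\cG$. Write $Z_i^{(c)}=\Delta_i^{(c)}+\eta_i+\zeta_i^{(c)}$, where
\[
\Delta_i^{(c)}=\EE_\cG Z_i^{(c)},\qquad \eta_i=A_i\bar\epsilon_i-\bar\epsilon_i',\qquad \zeta_i^{(c)}=\hat R_i^{(c)}-\EE_\cG\hat R_i^{(c)} .
\]
Here $\bar\epsilon_i$ and $\bar\epsilon_i'$ are the noise averages in $\bar Y_i$ and $\bar Y_i'$. The families $\eta$, $\zeta^{(1)}$ and $\zeta^{(2)}$ are centred. They use different folds, so they are independent of each other. By (A3) and $\|A_i\|\le\Lambda$,
\[
\EE_\cG|\eta_i|^2=\mathrm{tr}\bigl((A_i^\top A_i+\Id)\Gamma\bigr)\le C/k,\qquad \EE_\cG|\eta_i|^4\le C/k^2 .
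\]
The definition of $R_i$, (A2) and Lemma \ref{lem:rem} give $|\Delta_i^{(c)}-\Delta_i|\le C\rho$. Expand
\[
\langle Z_i^{(1)},Z_i^{(2)}\rangle=\langle\Delta_i^{(1)},\Delta_i^{(2)}\rangle+\EE_\cG|\eta_i|^2+P_i+Q_i,
\]
where
\begin{align*}
P_i&=\langle\eta_i,\Delta_i^{(1)}+\Delta_i^{(2)}+\zeta_i^{(1)}+\zeta_i^{(2)}\rangle+|\eta_i|^2-\EE_\cG|\eta_i|^2,\\
Q_i&=\langle\Delta_i^{(1)},\zeta_i^{(2)}\rangle+\langle\zeta_i^{(1)},\Delta_i^{(2)}\rangle+\langle\zeta_i^{(1)},\zeta_i^{(2)}\rangle .
\end{align*}
It follows that
\begin{equation}\label{eq:split}
|T-\bar\delta^2|\le C(\rho\bar\delta+\rho^2)+\frac1{|I|}\Bigl|\sum_{i\in I}P_i\Bigr|+\frac1{|I|}\Bigl|\sum_{i\in I}Q_i\Bigr|+C\|\hat\Gamma-\Gamma\| .
\end{equation}

The $P_i$ and $Q_i$ are centred. Since $\rho^2\le v$,
\[
\EE_\cG P_i^2\le C\bigl((|\Delta_i|^2+v)/k+k^{-2}\bigr),\qquad \EE_\cG Q_i^2\le Cv(|\Delta_i|^2+v).
\]
If $j$ is not counted in $\kappa_i$, then $\eta_i$ and $\eta_j$ are independent, and conditioning on the $\zeta$'s shows that $\EE_\cG P_iP_j=0$. If $j$ is not counted in $\kappa_i'$, then $Q_i$ and $Q_j$ are independent. Both relations are symmetric in $i$ and $j$. Applying $2xy\le x^2+y^2$ to the remaining pairs gives
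\[
\EE_\cG\Bigl(\sum_{i\in I}P_i\Bigr)^2\le\sum_{i\in I}\kappa_i\EE_\cG P_i^2,\qquad
\EE_\cG\Bigl(\sum_{i\in I}Q_i\Bigr)^2\le\sum_{i\in I}\kappa_i'\EE_\cG Q_i^2 .
\]

Finally, $W_i$ has covariance $2\Gamma$ and mean of norm at most $2\Lambda h^s$. Since $kh^{2s}\le h^{2s}+h^{d/2}\le2$, we have $\EE_\cG|W_i|^4\le C/k^2$. The same overlap argument, applied to each entry of $\hat\Gamma$, gives
\[
\EE_\cG\|\hat\Gamma-\Gamma\|^2\le Ch^{4s}+\frac C{|I^0|^2}\sum_{i\in I^0}\frac{\kappa_i^0}{k^2}.
\]
Square \eqref{eq:split} and insert these bounds.
\end{proof}

\begin{Lem}\label{lem:design}
Assume (A1). Put $\lambda=mh^d$ and $M=m\min(1,\lambda)$. Let $D:G\times\cX\to[0,9\Lambda^4]$ be measurable with $\bar D=\EE D(g,X)\ge h^{2s}$, and write $D_i=D(g_i,X_i)$. With probability tending to one, uniformly over such models and functions $D$, condition \eqref{eq:count} holds and $\sum_{i\in I}D_i\ge cM\bar D$. Moreover,
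\[
\EE|I|\le CM,\qquad \EE\sum_{i\in I}\kappa_iD_i\le CkM\bar D,\qquad \EE\sum_{i\in I}\kappa_i'D_i\le C(1+Mt^d)M\bar D .
\]
\end{Lem}

\begin{proof}
Given $X_i$, each count in \eqref{eq:count} is binomial with mean at least twice the required value. That value is at least $2^{-2Kd/s}N\ge\sqrt N$. Chernoff's bound and a union bound prove the claim about \eqref{eq:count}.

Almost surely, $X_i$ and $g_i\cdot X_i$ lie in the support of $\mu$. Hence (A1) gives
\begin{equation}\label{eq:deg}
\EE(\kappa_i\mid X_i,g_i)\le1+C\lambda\le Ck,\qquad
\EE\bigl(\#\{j\in\cD_1:d_\cX(X_i,X_j)\le2t\}\mid X_i,g_i\bigr)\le1+Cmt^d .
\end{equation}

\emph{Case $d<4s$.} Here $\lambda$ is a positive power of $m$, and $M=m$. The three bounds on expectations follow from \eqref{eq:deg} and $I\subseteq\cD_1$. For large $m$, the number of other covariates in each matching ball is binomial with mean at least $(m-1)h^d/\Lambda\ge2k$. By Chernoff's bound, $I=\cD_1$ with probability tending to one. The sum $\sum_{i\in\cD_1}D_i$ has mean $m\bar D$ and variance at most $Cm\bar D$. As $m\bar D\ge h^{-d/2}\to\infty$, Chebyshev's inequality finishes this case.

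\emph{Case $d\ge4s$.} Here $\lambda\le1$, $k=1$ and $M=m\lambda=h^{-4s}$. The variable $J_i=\one\{i\in I\}$ indicates that $B(g_i\cdot X_i,h)$ contains a covariate from $\cD_2$. Let $p_i$ be the $\mu$-mass of this ball. Let $\EE_1$ denote expectation given $(X_i,g_i)_{i\in\cD_1}$. Then
\[
\lambda/(2\Lambda)\le\EE_1J_i=1-(1-p_i)^m\le\Lambda\lambda .
\]
With \eqref{eq:deg}, this proves the first two bounds on expectations.

Let $\one_{ij}=\one\{d_\cX(g_i\cdot X_i,g_j\cdot X_j)\le2h\}$, so that $\sum_j\one_{ij}\le\kappa_i$. If $\one_{ij}=0$, the two balls are disjoint, and the conditional covariance of $J_i$ and $J_j$ is
\[
(1-p_i-p_j)^m-(1-p_i)^m(1-p_j)^m\le0 .
\]
For all $i,j$, this covariance is therefore at most $\Lambda\lambda\one_{ij}$, and $\EE_1J_iJ_j\le\Lambda^2\lambda^2+\Lambda\lambda\one_{ij}$. By \eqref{eq:deg},
\[
\EE\sum_{i\in I}\kappa_i'D_i\le Cm\bar D\bigl(\lambda^2(1+mt^d)+\lambda\bigr)\le C(1+Mt^d)M\bar D .
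\]
The variables $D_i\EE_1J_i$ are independent, so the law of total variance gives
\[
\mathrm{Var}\sum_iD_iJ_i\le C\lambda\,\EE\sum_i\kappa_iD_i+C\lambda^2m\bar D\le CM\bar D .
\]
The mean of this sum is at least $M\bar D/(2\Lambda)$, and $M\bar D\ge h^{-2s}\to\infty$. Chebyshev's inequality again finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) If $\delta(f)=0$, all $\Delta_i$ vanish almost surely. Lemma \ref{lem:mse} then gives $\EE_\cG T^2\le C_*\hat V$ on $\cE$. The event $p_{val}\le\alpha$ is impossible if the test abstains or if $\alpha\le1/m$. For $\alpha>1/m$, Lemma \ref{lem:rem} and Markov's inequality give
\[
\PP(p_{val}\le\alpha)\le\frac1m+\PP\Bigl(\cE,\ T^2\ge\frac{C_*\hat V}{\alpha-1/m}\Bigr)\le\alpha .
\]

(ii) Let $\delta=\delta(f)\ge\rho$, and allow constants to depend on $\beta$. We apply Lemma \ref{lem:design} three times: with $D=|g\star f(x)-f(g\cdot x)|^2$, which is at most $9\Lambda^4$ almost everywhere; with $D=1$; and with $D=1$ and the trivial action on $\cX$. By Markov's inequality and Lemma \ref{lem:rem}, for large $m$ there is an event in $\cG$, contained in $\cE$ and of probability at least $1-\beta/2$, on which $|I|\asymp M$, $|I^0|\ge cM$, and
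\[
\bar\delta^2\ge c\delta^2,\qquad \frac1{|I|^2}\sum_{i\in I}\omega_i|\Delta_i|^2\le C\Omega\delta^2,\qquad
\hat V\le C\Bigl(\rho^4+v\Omega+\frac1{kM}\Bigr).
\]
Here $\Omega=1/M+v/M+vt^d$.

We have $kM\ge m\lambda/(4\Lambda)=h^{-4s}/(4\Lambda)$, so $1/(kM)\le C\rho^4$. Next,
\[
Mh^{2s}=\min(h^{-d/2},h^{-2s})=m^{2b},
\]
so $1/M\le m^{-2b}\min(1,\rho^2)$. Since $2b<d/(2s+d)$, we also have $t^d\le m^{-2b}$ for large $m$. Thus $\Omega\le3m^{-b}\rho^2$ and $v\Omega\le3\rho^4$.

On the event above, it follows that $\hat V\le C\rho^4$. Since $\rho^2\le\delta^2\le C\bar\delta^2$, Lemma \ref{lem:mse} gives $\EE_\cG(T-\bar\delta^2)^2\le C\rho^2\bar\delta^2$. Hence $T\ge\bar\delta^2/2$, except with conditional probability $C\rho^2/\delta^2$. When $T\ge\bar\delta^2/2$, we have $p_{val}\le1/m+C\rho^4/\delta^4$. If $m$ and $\delta/\rho$ are large enough, these last two bounds are at most $\beta/2$ and $\alpha$ respectively.
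\end{proof}

\section{Appendix: Proof of Optimality}\label{app:lower}

In this appendix $t$ and $K$ are defined afresh, and constants may depend on $G$, its representation and $\mu_g$. Each bound compares a prior on equivariant functions with a prior on functions having $\delta(f)\ge\delta_0$. If the two laws of the data are within $\beta$ in total variation, then a test of level $\alpha$ has average power at most $\alpha+\beta$ under the second prior. It therefore has power at most $\alpha+\beta$ at some $f$ with $\delta(f)\ge\delta_0$.

The points fixed by some non-identity element of $G$ lie in finitely many proper subspaces. We can therefore choose a closed cube $Q^+\subset\cX$ whose images under $G$ are pairwise disjoint. Let $Q=\frac12Q^+$, where multiples of a cube are taken about its centre. For small $t$, place in $Q$ a maximal cubical grid of disjoint cubes $Q_j$, $j\ge1$, of side $t$. Their number is of order $t^{-d}$. Choose functions with values in $[0,1]$ as follows:
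\begin{itemize}
\item $\phi_0$ is $C$-Lipschitz, equals $1$ on $Q$, and vanishes off $Q^+$;
\item $\phi_j$ is $C/t$-Lipschitz, equals $1$ on $\frac12Q_j$, and vanishes off $Q_j$;
\item $\phi_j'$ is $C/t$-Lipschitz, equals $1$ on $\frac14Q_j$, and vanishes off $\frac12Q_j$.
\end{itemize}
Consider a combination of the $\phi_j$, $j\ge1$, or of the $\phi_j'$, with coefficients bounded by $t^s$. Its increments are at most $Ct^s\min(1,|x-x'|/t)\le C|x-x'|^s$. So every regression function below satisfies (A2) with a fixed $\Lambda$.

Let $\mu_t$ be the uniform law on $\bigcup_{g,j}g(\frac14Q_j)$. It is $G$-invariant, and its density is of constant order on its support. A ball of radius $u\le1$ centred in the support meets the support in volume of order $u^d$. For $u\le Ct$ one cube supplies this volume, and for larger $u$ the ball contains at least $c(u/t)^d$ cubes. Hence $\mu_t$ satisfies (A1) with a constant independent of $t$. So does the uniform law on $\cX$. Both laws give $\bigcup_j\frac14Q_j$ mass at least $c$.

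The first lemma is the moment matching argument of \cite{LNS,CL}, adapted to random design.

\begin{Lem}\label{lem:mm}
Let $K=\lceil\log n\rceil$ and $t=c_2(K/n)^{1/(2s+d)}$. Let $f=f_*+\sum_j\theta_jf_j$, where $f_*$ is non-random and the sum has at most $Ct^{-d}$ terms. Suppose that $|f_j|\le2$, and that the sets $\{f_j\ne0\}$ are disjoint and have $\mu$-mass at most $Ct^d$. Draw the $\theta_j$ i.i.d.\ from one of two laws on $[-t^s,t^s]$ whose first $K-1$ moments agree. If $c_2$ is small enough, the total variation distance between the two laws of the data tends to zero.
\end{Lem}

\begin{proof}
Since $nt^d$ grows at least as a power of $n$, with probability tending to one each set $\{f_j\ne0\}$ holds at most $2Cnt^d$ covariates. Condition on such a design and subtract $f_*$. The responses in different sets are independent. In the $j$th set they reduce by sufficiency to one $N(\theta_j\sigma_j,1)$ variable, where $\sigma_j^2=\sum_i|f_j(X_i)|^2$. For $c_2$ small,
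\[
(\theta_j\sigma_j)^2\le8Cnt^{2s+d}\le e^{-5}K .
\]
The likelihood ratio of $N(x,1)$ to $N(0,1)$ is $\sum_px^p\mathrm{He}_p/p!$, where the Hermite polynomial $\mathrm{He}_p$ has Gaussian $L^2$ norm $\sqrt{p!}$. The terms with $p<K$ agree under the two mixtures. Using $p!\ge(p/e)^p$, the distance between the mixtures is at most
\[
\sum_{p\ge K}\frac{(e^{-5}K)^{p/2}}{\sqrt{p!}}\le\sum_{p\ge K}e^{-2p}\le2n^{-2}.
\]
Summing over the $O(n)$ sets completes the proof.
\end{proof}

We next build the action. Choose a unit vector $\be$ with $O_g\be\ne\be$ whenever $O_g\ne\Id$. Let $\be'$ be a unit vector orthogonal to $\be$ if $q\ge2$, and let $\be'=0$ if $q=1$. If $O_g\ne\Id$, the ray through $O_g\be$ is at positive distance from $\be$. So there is an open ball $B_0$ about $\be$, of radius at most $1/2$, such that
\begin{equation}\label{eq:cone}
O_g\bigl([0,2]\be\cup B_0\bigr)\cap B_0=\emptyset\qquad\text{whenever }O_g\ne\Id .
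\end{equation}
For integers $p\ge p_0$ and $0\le u\le p^2$, put
\[
x_{p,u}=(1+1/p+u2^{-p})\be,\qquad y_{p,u}=x_{p,u}+2^{-p}\be' .
\]
Let $U$ be the union of the open balls of radius $2^{-p-2}$ about the points $y_{p,u}$ with $u$ \emph{odd}. Take $p_0$ so large that $U$ and all the segments $[x_{p,u},y_{p,u}]$ lie in $B_0$, and that the intervals
\[
[\,1+1/p-2^{-p},\ 1+1/p+(p^2+1)2^{-p}\,],\qquad p\ge p_0,
\]
are disjoint. Comparing $\be$-coordinates shows that the balls are disjoint, and that $U$ misses $[x_{p,u},y_{p,u}]$ when $u$ is \emph{even}. If $q\ge2$, then $U$ also misses the line $\RR\be$. Define
\[
H(y)=y+\psi(y)\be,\qquad \psi(y)=c_1\sum_{p\ge p_0}\ \sum_{u\le p^2,\ u\text{ odd}}2^{-pr}\chi\bigl(2^{p+3}(y-y_{p,u})\bigr).
\]

\begin{Lem}\label{lem:H}
For small $c_1>0$, the map $H$ is a homeomorphism that fixes every point outside $U$ and maps $U$ onto itself. The action $g\star y=H^{-1}(O_gH(y))$ satisfies (A4) for some $\Lambda$.
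\end{Lem}

\begin{proof}
Each term of $\psi$ vanishes, with its gradient, outside its own ball. By scaling, each term is $Cc_1$-Lipschitz, and for $r>1$ its gradient is $(r-1)$-H\"older with constant $Cc_1$. For $r>1$ the series of gradients converges uniformly. Any two points lie in at most two of the balls, so $\psi$ obeys the same bounds with $2Cc_1$.

Choose $2Cc_1\le1/2$. By the contraction principle, $H$ is a bijection with a $2$-Lipschitz inverse. It fixes the complement of $U$, so $H(U)=U$. For $r>1$, the derivative of $H^{-1}$ is the inverse matrix of the derivative of $H$, evaluated at $H^{-1}(y)$. It is therefore bounded and $(r-1)$-H\"older. The chain rule and $H(0)=0$ give (A4).
\end{proof}

For a function $F$ vanishing off $Q^+$, define $F^G(gx)=O_gF(x)$ for $x\in Q^+$ and $g\in G$, and set $F^G=0$ elsewhere. Then $F^G(gx)=O_gF^G(x)$ for all $g$ and $x$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
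It suffices to treat the two terms of $\rho_n$ separately.

\emph{The second term.} Take $K$ and $t$ as in Lemma \ref{lem:mm}. Use the uniform design if $q\ge2$, and $\mu_t$ if $q=1$. Choose $p$ so that $\tau=2^{-p}$ lies in $(t^s/(2K),t^s/K]$. Then $p\asymp\log n$, so $p\ge p_0$ and $K\le p^2$ for large $n$. Let $f=F^G$, where
\[
F=(1+1/p)\phi_0\be+\tau\sum_{j\ge1}\bigl(u_j\phi_j\be+\phi_j'\be'\bigr).
\]
The $u_j$ are i.i.d.\ $\mathrm{Binom}(K,1/2)$, conditioned to be even under the first prior and odd under the second. We have $\sum_u(-1)^u\binom Ku u^l=0$ for $0\le l<K$. Lemma \ref{lem:mm} therefore applies with $\theta_j=\tau u_j$ and $f_j=(\phi_j\be)^G$.

Consider the first prior, and let $x\in Q^+$ lie in the support of the design. If $q=1$, then $F(x)=y_{p,u_j}$ for some $j$. If $q\ge2$, then $F(x)$ lies on $[0,2]\be$ or on a segment $[x_{p,u_j},y_{p,u_j}]$, because $\phi_0=\phi_j=1$ wherever $\phi_j'>0$. As the $u_j$ are even, $F(x)\notin U$ in all cases. By \eqref{eq:cone}, no $O_gF(x)$ is in $U$ either. So $f$ avoids $U$ on the support, which is $G$-invariant. For $x$ in the support we get
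\[
g\star f(x)=H^{-1}(O_gf(x))=H^{-1}(f(gx))=f(gx),
\]
and $f$ is equivariant.

Consider the second prior, and let $x\in\frac14Q_j$. Then $f(x)=y_{p,u_j}$ with $u_j$ odd, so $H(f(x))=f(x)+c_1\tau^r\be\in U$. By \eqref{eq:cone}, $O_{g_0}H(f(x))\notin U$. Hence
\[
g_0\star f(x)-f(g_0x)=O_{g_0}H(f(x))-O_{g_0}f(x)=c_1\tau^rO_{g_0}\be .
\]
Thus $\delta(f)\ge c\tau^r$. Since $\tau\asymp(n^s(\log n)^{s+d})^{-1/(2s+d)}$, this is the required bound.

\emph{The first term.} Use the uniform design and $t=c_3n^{-2/(4s+d)}$. Let $F=t^s\sum_{j\ge1}\varsigma_j\phi_j\be$, with independent uniform signs $\varsigma_j$. Under the first prior let $f=F^G$. Under the second, let $f=-F^G$ on $Q^+$ and $f=F^G$ elsewhere. For large $n$ all values have norm below $1/2$, and on such vectors $g\star y=O_gy$. So this argument covers both $\star$ and the linear action. The first function is equivariant. The second has $|g_0\star f(x)-f(g_0x)|=2t^s$ on each $\frac14Q_j$, so $\delta(f)\ge ct^s$.

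Condition on the design, and let $n_j$ be the number of covariates in $\bigcup_ggQ_j$. Under either prior, the responses in these sets are independent across $j$. In the $j$th set their law has the form $\frac12N(x,\Id)+\frac12N(-x,\Id)$ with $|x|^2\le n_jt^{2s}$. The two laws coincide if $n_j\le1$.

Such a mixture has $\chi^2$ divergence $\cosh(|x|^2)-1$ from $N(0,\Id)$. Its squared Hellinger distance from $N(0,\Id)$ is thus at most $\min\{2,\cosh(|x|^2)-1\}\le2|x|^4$. By the triangle inequality, the squared Hellinger distance between the two laws is at most
\[
8n_j^2t^{4s}\one\{n_j\ge2\}\le16n_j(n_j-1)t^{4s}.
\]
Squared Hellinger distance is subadditive over products, and it bounds squared total variation. Averaging over the design, the squared total variation distance is at most
\[
16t^{4s}\sum_j\EE\,n_j(n_j-1)\le Cn^2t^{4s+d}=Cc_3^{4s+d}.
\]
This is at most $\beta^2$ when $c_3$ is small.
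\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kink}]
Take $K$ and $t$ as in Lemma \ref{lem:mm}, and let
\[
f(x)=\sum_{j\ge1}\theta_j\bigl(\phi_j(x)-2\phi_j(-x)\bigr),\qquad
\theta_j=\frac{t^s}2\Bigl(\cos\frac\pi K-\cos\frac{\pi u_j}K\Bigr).
\]
The $u_j$ are independent. They are uniform on the odd residues modulo $2K$ under the first prior, and on the even residues under the second. A trigonometric polynomial of degree below $K$ has the same average over any $K$ equally spaced points of the circle. So the first $K-1$ moments of $\theta_j$ agree, and Lemma \ref{lem:mm} applies.

Under the first prior every $\theta_j\ge0$, so $f$ is equivariant. Under the second, $u_j=0$ with probability $1/K$, and then $\theta_j\le-t^s/K^2$. For such $j$ the discrepancy on $\frac14Q_j$ has size $3|\theta_j|/2$. As $t^{-d}/K\to\infty$, with probability tending to one at least a fraction $1/(2K)$ of the indices have $u_j=0$. On that event $\delta(f)\ge ct^sK^{-5/2}$. Conditioning the second prior on this event changes the law of the data by $o(1)$ in total variation.
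\end{proof}

\section{Appendix: Proof of Consistency for the Confidence Set Variant}\label{app:univ}

\begin{proof}[Proof of Proposition \ref{prop:univ}]
Here let $k=\lceil n^{1/2}\rceil$ and $m=\lceil n^{1/4}\rceil$. For each of the $2m$ points $x\in\{X_i,\,g_i\cdot X_i:i\le m\}$, take the $k$ nearest covariates $X_l$, breaking ties by index. Let $\bar V$ be the largest of the corresponding values $V(x,X_l)$.

In case (a), let $\mathcal C(x)$ be the closed ball of radius $\bar V+\sigma\sqrt{2m/(\alpha k)}$ about the mean of the $k$ responses. In case (b), put $\eta=\sqrt{\log(4qm/\alpha)/(2k)}$. Let $\mathcal C(x)$ consist of those $y$ such that, in each coordinate $c$, at most $(\frac12+\eta)k$ of the responses exceed $y^c+\bar V$, and at most $(\frac12+\eta)k$ fall below $y^c-\bar V$.

Given the covariates and the $g_i$, we have $\PP(f(x)\notin\mathcal C(x))\le\alpha/(2m)$. In case (a) this is Chebyshev's inequality. In case (b), a response can exceed $f^c(x)+\bar V$ only if $\epsilon_l^c>0$, which has probability at most $1/2$, and likewise on the other side. Hoeffding's inequality then gives the bound $2qe^{-2k\eta^2}=\alpha/(2m)$. If $\delta(f)=0$ and all $2m$ sets cover, then almost surely $g_i\star f(X_i)=f(g_i\cdot X_i)$ lies in both $g_i\star\mathcal C(X_i)$ and $\mathcal C(g_i\cdot X_i)$. This proves validity.

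Now fix $i$, condition on $(X_i,g_i)$, and let $x$ be $X_i$ or $g_i\cdot X_i$. Every ball about $x$ has positive mass and $k/n\to0$. So the distance to the $k$th neighbour tends to zero in probability, and so does $\bar V$.

We claim that $\mathcal C(x)$ lies in any given neighbourhood of $f(x)$ with probability tending to one. In case (a), the centre converges to $f(x)$ and the radius to zero. In case (b), fix $u>0$, and suppose that $\bar V\le u$ and $y^c\ge f^c(x)+3u$. Every response with $\epsilon_l^c<u$ then falls below $y^c-\bar V$. The proportion of these tends to $\PP(\epsilon_1^c<u)$, which exceeds $1/2$ because the median is unique. Since $\eta\to0$, all such $y$ are excluded with probability tending to one. The other side is the same, and the claim follows.

By continuity of $y\mapsto g_i\star y$, if $\Delta_i\ne0$ then the two sets are disjoint with conditional probability tending to one. For every fixed $i_0$, the lower limit of the power is therefore at least $1-\PP(\Delta_1=0)^{i_0}$. If $\delta(f)>0$, then $\PP(\Delta_1=0)<1$, and letting $i_0\to\infty$ completes the proof.
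\end{proof}

\end{document}
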